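# ON THE NUMBER OF CONTINUOUS BRANCHES OF THE SOLUTION MAP IN QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many continuous functions of $(D,A,c,b)$, each defined on a part of the data space, are needed to produce a solution of every problem

$$\text{Minimize } c^Tx+\tfrac12x^TDx\quad\text{subject to } Ax\ge b,\ x\ge0$$

with $A\in\mathbf R^{m\times n}$ and a nonempty bounded constraint set. The least number is exactly $mn+1$ for linear programs and exactly $mn+n(n-1)/2+1$ for convex quadratic programs. Dropping convexity adds at most $m+n$. Suppose further that the constraints are regular and that an error $\varepsilon>0$ in the objective is allowed. Then one function suffices for convex problems, whereas for $m\ge3$ the problems with at most one negative eigenvalue need $(1+O(n^{-1/2}))(mn+n^2/2)$ functions.

*Mathematics subject classification.* 90C31, 90C20, 90C26.

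*Key words and phrases.* Quadratic programming, solution map, continuous selection, discrete advice, topological complexity.

## 1. Introduction

Fix integers $m,n\ge1$. A symmetric matrix $D\in\mathbf R^{n\times n}$, a matrix $A\in\mathbf R^{m\times n}$ and vectors $c\in\mathbf R^n$, $b\in\mathbf R^m$ define the problem $(P)$:

$$\begin{aligned}&\text{Minimize}\quad f(x):=c^Tx+\frac12x^TDx,\\ &\text{subject to}\quad Ax\ge b,\quad x\ge0.\end{aligned}$$

We identify $(P)$ with $p=(D,A,c,b)$, and write $\Delta(A,b)$ for its constraint set and $\mathrm{sol}(p)$ for its set of global solutions. The constraints are *regular* if $Ax>b$ for some $x\ge0$.

Tam [13, Theorem 3.1 and Corollary 3.1] proved that $\mathrm{sol}(\cdot)$ is continuous at $p$ precisely when the constraints are regular, $\mathrm{sol}(D,A,0,0)=\{0\}$, and the solution is unique. Many related criteria can be found in [1] and [7]. They tell where the solution map is discontinuous, but not how severe the discontinuities are. We measure this by the following question: into how many parts must a class of problems be divided so that, on each part, a solution can be chosen continuously?

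This number is the basesize of Pauly [11] and the cardinal of discontinuity of Ziegler [16]. Ziegler determined it for linear equations and symmetric eigenvector problems. Its counterpart for approximate solutions underlies the bounds of Smale [12] and Vassiliev [14] on the branching of algorithms for polynomial roots. We are not aware of an earlier determination of either number for linear or quadratic programming.

Section 2 decomposes the solution map into continuous pieces. Section 3 contains the main result: for linear, strictly convex and convex problems with nonempty bounded constraint sets, these decompositions are optimal. For nonconvex problems the number is found up to an additive $m+n$. Section 4 treats approximate solutions under regular constraints. There convex problems need only one piece, while a single negative eigenvalue asymptotically restores the full count.

Throughout, $\|\cdot\|$ is the Euclidean norm, $E$ is the unit matrix, and

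$$N:=mn+\frac{n(n-1)}2+1.$$

We denote by $\mathcal P$ the set of all $p$ for which $\Delta(A,b)$ is nonempty and bounded. Its subsets on which $D$ is positive semidefinite, positive definite, and zero are $\mathcal C$, $\mathcal C^+$, and $\mathcal L$, respectively. The subscript "reg" restricts a class to problems with regular constraints. Constant terms in objective functions are ignored when they are written in the form $(P)$.

## 2. Decomposition of the solution map

**Definition 2.1.** Let $F$ be a set-valued map with nonempty values on a subset $Y$ of a Euclidean space. A *branch* of $F$ is a continuous function $s$, defined on an arbitrary subset of $Y$, such that $s(y)\in F(y)$. The least number of branches whose domains cover $Y$ is denoted by $\beta(F,Y)$. For a class $\mathcal X$ of solvable problems we put $\beta(\mathcal X)=\beta(\mathrm{sol},\mathcal X)$.

**Theorem 2.1.** *The classes $\mathcal C^+$, $\mathcal L$ and $\mathcal C$ can be partitioned into at most $mn-n+1$, $mn+1$ and $N$ semialgebraic sets, respectively, so that the restriction of $\mathrm{sol}(\cdot)$ to each set is upper and lower semicontinuous. On each set the solution of least norm is a branch.*

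We use three facts of semialgebraic geometry [4, Chapters 3, 4 and 6]. The domain of a semialgebraic function splits into finitely many cells on which the function is continuous. Every nonempty semialgebraic set $C$ satisfies $\dim(\overline C\setminus C)<\dim C$. A semialgebraic map with nonempty values has a semialgebraic selection.

The first lemma is standard. The second is a uniform version of Hoffman's bound [6]; compare Luo and Tseng [8].

**Lemma 2.1.** *If $g$ is a semialgebraic function on a set $Y$ of dimension $d$, then $Y$ has a partition into at most $d+1$ semialgebraic sets on each of which $g$ is continuous.*

*Proof.* Split $Y$ into cells on which $g$ is continuous. From each cell of dimension $d$ remove the closures of all the other cells. The resulting sets are open in $Y$, so $g$ is continuous on their union. The rest of $Y$ is empty or has dimension less than $d$, and induction applies. $\square$

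**Lemma 2.2.** *Let $B_k\to B$ and $d_k\to d$, and suppose that each set of rows has the same rank in $B_k$ as in $B$. If the polyhedra $P_k=\{x:B_kx\ge d_k\}$ are nonempty, then $\mathrm{dist}(x,P_k)\to0$ whenever $Bx\ge d$.*

*Proof.* Suppose $x\notin P_k$, and let $x_k$ be its projection onto $P_k$. Then $x_k-x=(B_k)_I^T\lambda$, where $\lambda\ge0$ and $I$ is a set of linearly independent rows active at $x_k$. These rows are independent in $B$ too. Hence $\|x_k-x\|\ge\kappa\|\lambda\|$ for large $k$, with $\kappa>0$ independent of $k$ and $I$. Since

$$\|x_k-x\|^2=\lambda^T(d_k-B_kx)_I\le\|\lambda\|\,\|(d_k-B_kx)^+\|,$$

we obtain $\|x_k-x\|\le\kappa^{-1}\|(d_k-B_kx)^+\|\to0$. $\square$

**Proof of Theorem 2.1.** For $p\in\mathcal P$ no column of $A$ vanishes, because $\Delta(A,0)=\{0\}$. Let $\Lambda$ be the positive diagonal matrix for which $A\Lambda$ has unit columns. The problem

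$$p^\circ:=(\Lambda D\Lambda,\ A\Lambda,\ \Lambda c,\ b) \tag{2.1}$$

depends continuously on $p$, and $\mathrm{sol}(p)=\Lambda\,\mathrm{sol}(p^\circ)$.

Let $p\in\mathcal C$ and $\bar x\in\mathrm{sol}(p)$. A feasible $x$ is a solution if and only if $f$ is constant on $[\bar x,x]$, that is, $D(x-\bar x)=0$ and $c^T(x-\bar x)=0$ (cf. [9]). With $H:=D+cc^T$ this reads

$$\mathrm{sol}(p)=\{x:\ Ax\ge b,\ x\ge0,\ Hx=H\bar x\}. \tag{2.2}$$

For the class $\mathcal L$ we take $H:=c^T$ instead, and (2.2) remains valid.

For $\mathcal L$ and $\mathcal C$, let $B(p)$ consist of the rows of $A$, $E$ and $H$. For $\mathcal C^+$, use only the rows of $A$ and $E$. The $m\times n$ matrices with unit columns form a set of dimension $(m-1)n$. So, for $\mathcal C^+$, $\mathcal L$ and $\mathcal C$, the matrices $B(p^\circ)$ range over semialgebraic sets of dimension at most

$$(m-1)n,\qquad (m-1)n+n,\qquad (m-1)n+\frac{n(n+1)}2=N-1 .$$

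Apply Lemma 2.1 to the function that lists the ranks of all sets of rows, and pull the partition back by $p\mapsto B(p^\circ)$. This gives the stated number of sets. The matrix $B(p^\circ)$ arises from $B(p)$ by scaling rows and columns, so the ranks of all sets of rows of $B(p)$ are locally constant on each set.

Let $p_k\to p$ within one of the sets, and let $x_k\in\mathrm{sol}(p_k)$. The sequence $\{x_k\}$ is bounded, since otherwise a cluster point of $x_k/\|x_k\|$ would be a nonzero element of $\Delta(A,0)$. By Lemma 2.2, every point of $\Delta(A,b)$ is a limit of points of $\Delta(A_k,b_k)$. Therefore each cluster point $\bar x$ of $\{x_k\}$ solves $p$. This proves upper semicontinuity, and settles the single-valued case $\mathcal C^+$.

In the other two cases, every subsequence has a further subsequence along which $x_k\to\bar x\in\mathrm{sol}(p)$, and then $H_kx_k\to H\bar x$. Lemma 2.2, applied to the systems (2.2), gives $\mathrm{dist}(x,\mathrm{sol}(p_k))\to0$ for all $x\in\mathrm{sol}(p)$. This proves lower semicontinuity. Finally, the element of least norm of a continuous map with compact convex values is continuous. $\square$

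Without convexity we obtain slightly larger bounds.

**Theorem 2.2.** *One has $\beta(\mathcal P)\le N+m+n$. For the class of all solvable problems, $\beta\le N+m+2n$.*

*Proof.* The data space has dimension $N+m+2n-1$. Applying Lemma 2.1 to a semialgebraic selection of $\mathrm{sol}(\cdot)$ gives the second bound. For the first, apply it to the problems (2.1), whose dimension is smaller by at least $n$, and use $\mathrm{sol}(p)=\Lambda\,\mathrm{sol}(p^\circ)$. $\square$

## 3. The least number of branches

The main theorem says that none of the numbers in Theorem 2.1 can be lowered, even if the pieces are arbitrary sets and only one solution has to be chosen.

**Theorem 3.1.** *For all $m,n\ge1$, the classes of problems with nonempty bounded constraint sets satisfy*

(a) $\beta(\mathcal C^+)=mn-n+1$,

(b) $\beta(\mathcal L)=mn+1$,

(c) $\beta(\mathcal C)=mn+\dfrac{n(n-1)}2+1=N$,

(d) $N\le\beta(\mathcal P)\le N+m+n$.

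All the lower bounds come from one auxiliary map. Fix integers $d\ge1$, $a\ge0$ and $0\le e\le d$ with $r:=a+e\ge1$, and let

$$T=\{x\in\mathbf R^d:\ x\ge0,\ x_1+\dots+x_d\le1\}.$$

For a list $\ell=(\ell_1,\dots,\ell_r)$ of affine functions, the $i$-th *condition* is $\ell_i(x)\le0$ if $i\le a$, and $\ell_i(x)=0$ if $i>a$. Let $\Gamma(\ell)$ be the set of points of $T$ that satisfy all $r$ conditions. Let $\omega_\ell(x)\ge0$ be the largest violation at $x$ of the first $r-1$ conditions, with $\omega_\ell=0$ if $r=1$. Denote by $Y$ the set of lists such that $\Gamma(\ell)\ne\emptyset$ and

$$\ell_r+\tfrac12\,\omega_\ell\ge0\quad\text{on }T. \tag{3.1}$$

The zero list belongs to $Y$. For $\ell\in Y$, let $\beta_{\rm loc}(\ell)$ be the minimum of $\beta(\Gamma,U)$ over the open neighborhoods $U$ of $\ell$ in $Y$.

The next lemma is a version of the device of nested discontinuities used by Hertling [5] and Ziegler [16].

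**Lemma 3.1.** *Let $\ell\in Y$. Suppose that for each $x\in\Gamma(\ell)$ there are $\delta>0$ and lists $\ell'\in Y$, arbitrarily close to $\ell$, with $\mathrm{dist}(x,\Gamma(\ell'))>\delta$ and $\beta_{\rm loc}(\ell')\ge k$. Then $\beta_{\rm loc}(\ell)\ge k+1$.*

*Proof.* Let the domains of some branches cover an open neighborhood $U$ of $\ell$, and let $s$ be a branch defined at $\ell$. Put $x=s(\ell)$ and take the corresponding $\delta$. After shrinking $U$, we have $\|s-x\|\le\delta$ wherever $s$ is defined in $U$.

The map $\Gamma$ has a closed graph and values in the compact set $T$. So

$$U'=\{\ell'\in U:\ \mathrm{dist}(x,\Gamma(\ell'))>\delta\}$$

is open in $Y$. It misses the domain of $s$ and contains a list with $\beta_{\rm loc}\ge k$. Hence there are at least $k$ other branches. $\square$

Put $d_j=d$ for $j\le a+1$ and $d_{j+1}=d_j-1$ for $j>a$. All of $d_1,\dots,d_r$ are positive.

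**Lemma 3.2.** $\beta_{\rm loc}(0)\ge1+d_1+\dots+d_r$.

*Proof.* We use the function $\ell_j$ to collapse a simplex to a vertex in $d_j$ steps. In the last step we also open a new small simplex near that vertex, on which the next function can act.

Call a list $\ell$ a *position* at stage $j\in\{1,\dots,r\}$ if it has the following three properties.

(i) The first $j-1$ conditions cut out of $T$ a simplex $S$ of dimension $d_j$. We write $\lambda_0,\dots,\lambda_{d_j}$ for its barycentric coordinates, extended in a fixed way to affine functions on $\mathbf R^d$.

(ii) $\ell_j=\sum_{i\in J}\varepsilon_i\lambda_i$ for an index set $J$ and numbers $\varepsilon_i>0$, and all later functions vanish.

(iii) If $j<r$, then $|J|<d_j$. If $j=r$, then $|J|\le d_r$ and $C\sum_{i\in J}\varepsilon_i<1/2$.

Here $C$ is a constant, depending only on $\ell_1,\dots,\ell_{r-1}$, such that $\lambda_i\ge-C\omega_\ell$ on $T$ for all $i$. It exists by Hoffman's theorem [6], which bounds the distance to a nonempty polyhedron by a constant times the largest violation of its constraints.

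For a position, $\Gamma(\ell)$ is the nonempty face $\{\lambda_i=0,\ i\in J\}$ of $S$, and (3.1) holds. So every position lies in $Y$. Define its *height* as

$$h=(d_j-|J|)+d_{j+1}+\dots+d_r .$$

We prove by induction that $\beta_{\rm loc}(\ell)\ge h+1$. This is clear for $h=0$. Let $h>0$, so that $|J|<d_j$. Given $x\in\Gamma(\ell)$, choose $i\notin J$ with $\lambda_i(x)>0$.

Suppose first that $j=r$ or $|J|+1<d_j$. Replace $\ell_j$ by $\ell_j+\varepsilon\lambda_i$. For all small $\varepsilon>0$ this gives a position $\ell'$ of height $h-1$. The face $\Gamma(\ell')$ does not depend on $\varepsilon$ and does not contain $x$.

Suppose next that $j<r$ and $|J|+1=d_j$. Then $\ell_j+\varepsilon\lambda_i$ vanishes at one vertex $v\ne x$ of $S$ and is positive at all the others. Replace $\ell_j$ by

$$\ell_j'=\ell_j+\varepsilon\lambda_i-\eta .$$

If $\eta\in(0,\varepsilon)$ is small enough, then $S\cap\{\ell_j'\le0\}$ is a simplex of dimension $d_j$ lying within distance $\varepsilon$ of $v$, and $S\cap\{\ell'_j=0\}$ is its facet opposite to $v$. Whether the $j$-th condition is an inequality or an equation, the first $j$ conditions now cut out a simplex of dimension $d_{j+1}$. Thus $\ell'$ is a position at stage $j+1$ with empty index set. Its height is $h-1$, and $\mathrm{dist}(x,\Gamma(\ell'))\ge\|x-v\|-\varepsilon$.

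In both cases $\ell'\to\ell$ as $\varepsilon\to0$, so Lemma 3.1 completes the induction. The zero list is a position at stage 1 of height $d_1+\dots+d_r$. $\square$

**Proof of Theorem 3.1.** The upper bounds are Theorems 2.1 and 2.2. For the lower bounds take $d=n$ and $a=m-1$, and assign to $\ell\in Y$ the constraints

$$x\in T,\qquad \ell_i(x)\le0\quad(1\le i\le m-1).$$

They have the form $Ax\ge b$, $x\ge0$ with $m$ rows, and define a nonempty bounded set. In each case below we choose an objective that depends continuously on $\ell$ and whose minimizers lie in $\Gamma(\ell)$. Branches of $\mathrm{sol}(\cdot)$ then pull back to branches of $\Gamma$, and Lemma 3.2 applies.

(a) The case $m=1$ is trivial. For $m\ge2$ take $e=0$ and the objective $\|x\|^2$. The lower bound is $1+(m-1)n$.

(b) Take $e=1$ and the objective $\ell_m$. By (3.1) it is nonnegative on the constraint set, and its zero set there is $\Gamma(\ell)\neq\emptyset$. The lower bound is $1+mn$.

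(c) Take $e=n$ and the objective $\sum_{i>a}\ell_i^2$. Its set of minimizers is $\Gamma(\ell)$. The lower bound is $1+(m-1)n+n(n+1)/2=N$.

(d) This follows from (c), since $\mathcal C\subset\mathcal P$. $\square$

These lower bounds use irregular constraints. For strictly convex problems that is unavoidable, because $\beta(\mathcal C^+_{\rm reg})=1$ by [13, Corollary 3.3]. For convex problems regularity saves very little.

**Corollary 3.1.** *If $\mathcal X$ is a class of solvable problems containing $\mathcal C_{\rm reg}$, then*

$$N-m-n+1\le\beta(\mathcal X)\le N+m+2n .$$

*In particular, this holds for the class of problems with regular constraints and $\mathrm{sol}(D,A,0,0)=\{0\}$.*

*Proof.* The upper bound is Theorem 2.2, and the lower bound is trivial for $n=1$. For $n\ge2$ take $d=e=n-1$ and $a=m-1$. In the variables $(y,t)\in\mathbf R^{n-1}\times\mathbf R$, minimize $t+\sum_{i>a}\ell_i(y)^2$ subject to

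$$t\ge\ell_i(y)\ \ (i\le a),\qquad y_1+\dots+y_{n-1}+t\le1,\qquad (y,t)\ge0 .$$

The solution set is $\Gamma(\ell)\times\{0\}$. For $\ell$ near $0$, the point $(0,1/2)$ shows that the constraints are regular. By Lemma 3.2,

$$\beta(\mathcal C_{\rm reg})\ge1+(m-1)(n-1)+\frac{n(n-1)}2=N-m-n+1.\qquad\square$$

The same lemmas give an exact answer for zero-sum games.

**Corollary 3.2.** *For $W\in\mathbf R^{m\times n}$, let $\mathrm{opt}(W)$ be the set of probability vectors $x$ that minimize $\max_i(Wx)_i$. Then $\beta(\mathrm{opt},\mathbf R^{m\times n})=m(n-1)+1$.*

*Proof.* We may assume $n\ge2$. Let $w$ be the last column of $W$, and let $W'$ be obtained by subtracting $w$ from every column. Then $\mathrm{opt}(W)$ consists of the probability vectors with $(W'x)_i\le v(W)-w_i$ for all $i$, where the value $v(W)$ is continuous. The matrices $W'$ form a space of dimension $m(n-1)$. Partition it by Lemma 2.1 so that the ranks of all sets of rows of this system are locally constant. On the corresponding sets of games, $\mathrm{opt}$ is lower semicontinuous by Lemma 2.2. It is upper semicontinuous everywhere, so the elements of least norm give $m(n-1)+1$ branches.

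Conversely, identify the probability vectors with $T$, where $d=n-1$, and take $a=m-1$, $e=1$. Let the rows of $W$ represent the affine functions $\ell_i+\ell_m$ $(i<m)$ and $\ell_m$. Their maximum is $\ell_m+\omega_\ell$, which is at least $\omega_\ell/2$ by (3.1). So $\mathrm{opt}(W)=\Gamma(\ell)$, and Lemma 3.2 applies. $\square$

## 4. Branches of approximate solutions

**Definition 4.1.** For $\varepsilon>0$, an *$\varepsilon$-solution* of $p$ is a feasible point whose objective value exceeds the minimum by at most $\varepsilon$. The least number of branches of the map of $\varepsilon$-solutions on a class $\mathcal X$ is denoted by $\beta_\varepsilon(\mathcal X)$.

Let $\mathcal N$ be the class of problems in $\mathcal P_{\rm reg}$ for which $D$ has at most one negative eigenvalue.

**Theorem 4.1.** *Let $\varepsilon>0$.*

(a) $\beta_\varepsilon(\mathcal C_{\rm reg})=1$.

(b) *If $m\ge3$, $n\ge10$ and $q=\lfloor\sqrt{n-1}\rfloor$, then*

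$$(m-2)(q-1)^2+\frac{q(q-1)(q-2)^2}{2}-1\ \le\ \beta_\varepsilon(\mathcal N)\ \le\ N+m+n. \tag{4.1}$$

*Hence $\beta_\varepsilon(\mathcal N)=(1+O(n^{-1/2}))(mn+n^2/2)$, uniformly in $m\ge3$.*

The lower bound rests on a degree argument of the Knaster–Kuratowski–Mazurkiewicz type.

**Lemma 4.1.** *Let $X$ be a finite discrete set, $V\ne\{0\}$ a linear space of real functions on $X$ with zero sum, and $\Sigma$ its unit sphere. For $F(\varphi)=\{\xi\in X:\varphi(\xi)<0\}$ one has $\beta(F,\Sigma)\ge\dim V$.*

*Proof.* Let the domains $\Sigma_1,\dots,\Sigma_k$ of branches $s_1,\dots,s_k$ cover $\Sigma$. Put $\Sigma_{i\xi}=s_i^{-1}(\xi)$ and

$$U_{i\xi}=\{\varphi\in\Sigma:\ \varphi(\xi)<0,\ \ \mathrm{dist}(\varphi,\Sigma_{i\xi})<\mathrm{dist}(\varphi,\Sigma_i\setminus\Sigma_{i\xi})\},$$

where the distance to the empty set is $+\infty$. These sets are open, and for fixed $i$ they are disjoint. Since $s_i$ is locally constant, $\Sigma_{i\xi}\subset U_{i\xi}$.

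Let $e_\xi\in V$ represent evaluation at $\xi$, and define

$$g(\varphi)=-\sum_{i,\xi}\mathrm{dist}(\varphi,\Sigma\setminus U_{i\xi})\,e_\xi .$$

Then $g$ is continuous and $\langle g(\varphi),\varphi\rangle>0$. So $g/\|g\|$ is homotopic to the identity of $\Sigma$, and is therefore onto. At each $\varphi$, at most $k$ terms of the sum are nonzero. Thus $V$ is a finite union of subspaces of dimension at most $k$, which forces $k\ge\dim V$. $\square$

We next build a problem in $\mathcal N$ with many isolated solutions whose values can be perturbed independently. Isolated zeros with independent tensor squares were used by Bomze, Schachinger and Ullrich [2] to bound the cp-rank. Quadratic functions with one negative square and many zeros occur in the hardness proofs [10] and [17]. The repeated folding below is akin to the sawtooth construction in [15].

Let $m,n,q$ be as in Theorem 4.1(b), and put $s=q-1$, $M=m-2$. Write the variables as $x=(y,t,w)$. Here $y$ consists of $q$ blocks $y^g=(y^g_0,\dots,y^g_s)$, the variable $t$ is a scalar, and $w$ collects any remaining variables. For $1\le g\le q$ put

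$$\sigma_g=\sum_ay^g_a,\qquad u_g=\frac1s\sum_a a\,y^g_a,\qquad z_g=\sum_{a\text{ odd}}y^g_a,$$

$$Q_g=\sum_{a<a'}(a'-a)(a'-a-1)\,y^g_ay^g_{a'} .$$

Let $\zeta_0=-1$, $\zeta_j=j/(M+1)$ for $1\le j\le M$, and $\zeta_{M+1}=q+3$. Put $L_i(z)=(\zeta_i+\zeta_{i+1})z-\zeta_i\zeta_{i+1}$. Besides $x\ge0$ we impose the $m$ constraints

$$t\ge L_i(z_q)\quad(0\le i\le M),\qquad x_1+\dots+x_n\le q+2. \tag{4.2}$$

They define a bounded set, and the point $y=0$, $t=1$, $w=0$ shows that they are regular. With $\theta=1/(2s^3)$ and $K>0$, the objective is

$$f_0=\sum_{g=1}^q\theta^gQ_g+\theta^{q+1}(t-z_q^2)+K\Big[\sum_{g=1}^q(\sigma_g-1)^2+\sum_{g=1}^{q-1}(u_{g+1}-z_g)^2\Big]+\sum_iw_i .$$

**Lemma 4.2.** (i) *The minimum is $0$, and the solution set $X$ is in bijection with the tuples $(i_1,\dots,i_q,j)\in\{1,\dots,s\}^q\times\{1,\dots,M\}$. At the corresponding solution, $z_q=\zeta_j$, $t=\zeta_j^2$, and $y^g$ has support $\{i_g-1,i_g\}$ and depends only on $(i_g,\dots,i_q,j)$.*

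(ii) *If $K$ is large enough, every quadratic form in $y$ sufficiently close to the quadratic part of $f_0$ has at most one negative eigenvalue.*

*Proof.* (i) We have $L_i(z)-z^2=(z-\zeta_i)(\zeta_{i+1}-z)$, and $\zeta_0<z_q<\zeta_{M+1}$ at feasible points. So $t\ge z_q^2$ there, and equality is possible exactly when $z_q=\zeta_j$ with $1\le j\le M$. The other terms of $f_0$ are nonnegative too. They vanish exactly when $w=0$, $\sigma_g=1$, $u_{g+1}=z_g$, and each $y^g$ is supported in two consecutive indices.

Given $z_g\in(0,1)$, there are exactly $s$ such blocks $y^g$: choose $i_g$, and put the weight $z_g$ on the odd member of $\{i_g-1,i_g\}$ and $1-z_g$ on the even one. Each choice gives $u_g\in(0,1)$, which is the required value of $z_{g-1}$ when $g>1$. Descending from $g=q$ proves (i).

(ii) Consider the subspace on which all $\sigma_g$ and all $u_{g+1}-z_g$ vanish. Put $\eta^g_k=\sum_{a\ge k}y^g_a$ for $1\le k\le s$. On this subspace

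$$\sum_{a<a'}(a'-a)^2y^g_ay^g_{a'}=-s^2u_g^2,\qquad \sum_{a<a'}(a'-a)\,y^g_ay^g_{a'}=-\|\eta^g\|^2,$$

so $Q_g=\|\eta^g\|^2-s^2u_g^2$. Also $z_g=\eta^g_1-\eta^g_2+\eta^g_3-\cdots$, whence $z_g^2\le s\|\eta^g\|^2$. It follows that

$$\sum_g\theta^gQ_g-\theta^{q+1}z_q^2+\theta s^2u_1^2\ \ge\ \sum_g\theta^g(1-\theta s^3)\|\eta^g\|^2 ,$$

and the right side is positive definite on the subspace.

A form that is positive definite on the common kernel of some linear forms becomes positive definite after adding a large multiple of the sum of their squares [3]. So for large $K$, the quadratic part of $f_0$ plus $\theta s^2u_1^2$ is positive definite in $y$. The same holds for nearby forms, which are therefore positive definite on the hyperplane $u_1=0$. $\square$

Fix such a $K$. Let $h=(h_*,h_0,\dots,h_M)$, where $h_*$ is a polynomial in $y$ of degree at most two and the $h_i$ are affine in $y$. Denote by $(P_h)$ the problem with objective $f_0+h_*$ and with $L_i(z_q)$ replaced by $L_i(z_q)+h_i(y)$ in (4.2). For small $h$ it belongs to $\mathcal N$.

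For $1\le j\le M$, define $\alpha_j\in(0,1)$ by

$$\alpha_j(\zeta_{j-1}+\zeta_j)+(1-\alpha_j)(\zeta_j+\zeta_{j+1})=2\zeta_j. \tag{4.3}$$

For $\xi\in X$ with last index $j$, put

$$\varphi_h(\xi)=h_*(\xi)+\theta^{q+1}\big[\alpha_jh_{j-1}(\xi)+(1-\alpha_j)h_j(\xi)\big].$$

This is the first-order change of the local optimal value at $\xi$, in the following sense.

**Lemma 4.3.** *Let $h$ range over a bounded set. There are $C,r_0>0$ such that, for $0<\rho\le r\le r_0$ and $\xi\in X$:*

(i) *every feasible point of $(P_{\rho h})$ within distance $r$ of $\xi$ has objective value at least $\rho\varphi_h(\xi)-C\rho r$;*

(ii) *some feasible point of $(P_{\rho h})$ has objective value at most $\rho\varphi_h(\xi)+C\rho r$.*

*Proof.* Among the constraints (4.2), only those with $i=j-1$ and $i=j$ are active at $\xi$. Let $a$ be the odd index in the support of the last block of $\xi$. Define $\delta(x)$ to have components only in the coordinates $t$ and $y^q_a$, determined by

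$$\delta_t-(\zeta_i+\zeta_{i+1})\,\delta_a=\rho h_i(y),\qquad i=j-1,\ j. \tag{4.4}$$

The two slopes differ, so $\delta$ is an affine map with coefficients $O(\rho)$. Put $\Psi(x)=x-\delta(x)$.

The two perturbed slacks at $x$ equal the unperturbed slacks at $\Psi(x)$, and the two coordinates moved by $\Psi$ are positive at $\xi$. Hence, for $x$ near $\xi$ and small $\rho$, the point $x$ is feasible for $(P_{\rho h})$ if and only if $\Psi(x)$ is feasible for $(P_0)$.

At $\xi$ the squares in the bracket in $f_0$ have zero gradient, and $\partial Q_q/\partial y^q_a=0$. Thus $\nabla f_0(\xi)^T\delta=\theta^{q+1}(\delta_t-2\zeta_j\delta_a)$. By (4.3), (4.4) and Taylor's formula,

$$f_0(x)+\rho h_*(y)=f_0(\Psi(x))+\rho\varphi_h(\xi)+O\big(\rho(\|x-\xi\|+\rho)\big).$$

Since $f_0\ge0$ at feasible points of $(P_0)$, this gives (i). For (ii) take $x=\Psi^{-1}(\xi)=\xi+O(\rho)$. $\square$

**Lemma 4.4.** *The functions $\varphi_h$ form a linear space of dimension at least $(m-2)(q-1)^2+\frac12q(q-1)(q-2)^2$.*

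*Proof.* Let $\chi_j$ be the indicator of the solutions with last index $j$. The $M$ combinations $\alpha_jh_{j-1}+(1-\alpha_j)h_j$ can be arbitrary affine functions. So the space contains all polynomials in $y$ of degree at most two and all products of a $\chi_j$ with an affine function of $y$.

Let $\mathcal F_g$ consist of $\chi_1,\dots,\chi_M$ and the coordinates $y^{g'}_a$ with $g'>g$ and $2\le a\le s$. We claim that the functions

$$\chi_j\ \ (1\le j\le M),\qquad \psi\,y^g_a\ \ (1\le g\le q,\ \psi\in\mathcal F_g,\ 2\le a\le s) \tag{4.5}$$

are linearly independent on $X$.

Suppose that $\psi_0+\sum_{a=2}^s\psi_ay^g_a=0$ on $X$, where all the coefficients depend only on $(i_{g+1},\dots,i_q,j)$. Fix these indices. The choice $i_g=1$ gives $\psi_0=0$, and then $i_g=2,\dots,s$ give successively $\psi_2=\dots=\psi_s=0$.

By descending induction on $g$, this observation shows that each $\mathcal F_g$ is independent. Now consider a nontrivial relation among the functions (4.5). It must involve a product $\psi\,y^g_a$. Applying the observation to the least such $g$ yields a nontrivial relation in $\mathcal F_g$, which is impossible.

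Finally, the number of functions (4.5) is

$$M+\sum_{g=1}^q(s-1)\big(M+(q-g)(s-1)\big)=M(q-1)^2+\frac{q(q-1)(q-2)^2}2.\qquad\square$$

**Proof of Theorem 4.1.** (a) On $\mathcal P_{\rm reg}$ the map $\Delta$ is locally bounded and has a closed graph. It is lower semicontinuous because the points with $Ax>b$ are dense in it. Hence $R(p)=\max\{\|x\|^2:x\in\Delta(A,b)\}$ is continuous. For $p\in\mathcal C_{\rm reg}$, the unique minimizer of $f(x)+\varepsilon\|x\|^2/(1+R(p))$ on $\Delta(A,b)$ is an $\varepsilon$-solution. It is continuous in $p$ by [13, Corollary 3.3], which gives continuity of the solution map when the Hessian is positive definite and the constraints are regular.

(b) The upper bound is Theorem 2.2. The class $\mathcal N$ is invariant under positive scaling of the objective, so it suffices to prove the lower bound for one value of $\varepsilon$.

Let $V$ consist of the functions $\varphi_h$ with zero sum, and let $\Sigma$ be its unit sphere. By Lemma 4.4, $\dim V$ is at least the left side of (4.1). Choose a linear map $\varphi\mapsto h(\varphi)$ on $V$ with $\varphi_{h(\varphi)}=\varphi$. By compactness there is $\mu>0$ with $\min_X\varphi\le-4\mu$ for all $\varphi\in\Sigma$.

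Apply Lemma 4.3 to the set $h(\Sigma)$. Fix $r\le r_0$ so small that $Cr\le\mu$ and that the closed balls of radius $r$ about the points of $X$ are disjoint. Let $\rho\le r$ and $\varepsilon=\rho\mu$. By Lemma 4.3(ii), the optimal value of $(P_{\rho h(\varphi)})$ is at most $-3\rho\mu$. So its $\varepsilon$-solutions have value at most $-2\rho\mu$.

Any cluster point of such $\varepsilon$-solutions as $\rho\to0$ is feasible for $(P_0)$ and satisfies $f_0\le0$, so it lies in $X$. We can therefore fix $\rho$ so small that, for every $\varphi\in\Sigma$, the problem $(P_{\rho h(\varphi)})$ belongs to $\mathcal N$ and all its $\varepsilon$-solutions lie in the union of the balls. If one of them lies in the ball about $\xi$, then Lemma 4.3(i) gives

$$\rho\varphi(\xi)-\rho\mu\le-2\rho\mu,$$

so $\varphi(\xi)<0$. Replacing each $\varepsilon$-solution by the center of its ball thus turns branches of $\varepsilon$-solutions into branches of the map $F$ of Lemma 4.1. That lemma gives (4.1). The asymptotic formula follows from $q=\sqrt n+O(1)$. $\square$

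In this proof $\varepsilon$ is very small compared with the range of the objective. Without the restriction on negative eigenvalues, quadratically many branches are needed even when this ratio is fixed.

**Example 4.1.** Let $n\ge3$, and split $x=(y,w)$ into blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Take the constraints $x\ge0$, $x_1+\dots+x_n\le2$. Let $X$ be the set of pairs $(i,j)$ indexing the coordinates of $y$ and $w$, and let $V$ consist of all functions on $X$ with zero sum. For $\varphi$ in the unit sphere of $V$ put

$$h_{ij}=\min\Big\{1,\ 1-\frac{\varphi(i,j)}{\min_X\varphi}\Big\},\qquad \pi(y)=\Big(\sum_iy_i-1\Big)^2+\sum_{i\ne i'}y_iy_{i'},$$

and minimize $f=\pi(y)+\pi(w)+\sum_{i,j}h_{ij}y_iw_j$.

On the constraint set $0\le f\le6$, and the minimum is $0$. If $f\le1/25$, then $\sigma=\sum_iy_i$ lies in $[4/5,6/5]$ and $\max_iy_i\ge\sigma-1/(25\sigma)\ge3/4$. So exactly one $y_i$, and likewise exactly one $w_j$, is at least $3/4$. This pair $(i,j)$ is a locally constant function of $x$ and satisfies $h_{ij}<1$, that is, $\varphi(i,j)<0$. By Lemma 4.1, the $\frac1{25}$-solutions of this family need at least $\lfloor n^2/4\rfloor-1$ branches.

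*Remarks.* For convex problems, global solutions, local solutions and Karush–Kuhn–Tucker points coincide, and in general every global solution is a point of the other two kinds. Theorem 3.1 and Corollary 3.1 therefore hold unchanged for the local solution map and for the Karush–Kuhn–Tucker point map.

Each leaf of a computation tree with continuous operations and arbitrary binary tests defines a branch. So a finite tree that solves all problems of $\mathcal C$ contains at least $mn+n(n-1)/2$ tests. For $m\ge3$, one that finds $\varepsilon$-solutions on $\mathcal N$ contains at least $(1-O(n^{-1/2}))(mn+n^2/2)$ tests.

We have not found the exact values of $\beta(\mathcal P)$ and $\beta(\mathcal C_{\rm reg})$. The bounds above leave a gap of at most $m+n$ for each.
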